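# The Basins of Noise: Why Descending the Marginal Energy Samples the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Autonomous generative models follow one time-independent vector field from Gaussian noise to the data. Sahraee-Ardakan, Delbracio and Milanfar interpret this as descent on the marginal energy, the negative log-density of the data averaged over noise levels. Descent explains why trajectories end near the data. It does not explain why each part of the data should be reached with the right probability. Exact sampling is known for one special weighting of the noise levels, and other weightings, including that of Equilibrium Matching, can be biased.

We determine the size of this bias. Take $N$ points of $\mathbb R^D$ with probabilities $w_i$, and additive noise with prior $\sigma^{\alpha-1}$ on a range tending to infinity. We show that a power of the marginal density is a Coulomb potential whose diffuse charge has one sign. Hence the basin of the $i$-th point has mass at least $w_i^{(D-2)/(D-\alpha)}$ if $\alpha\ge2$, and at most this if $\alpha\le2$, wherever the points lie. For every $\alpha\neq2$, the worst-case total variation error has order exactly $\min\{1,\log N/D\}$.

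We then treat arbitrary bounded data, affine noise paths and regular noise weightings. If the data has covering entropy $k$, the deterministic autonomous flow samples it with total variation error $O(D^{-1/2}+k/D)$, up to one logarithmic factor. This covers Equilibrium Matching, blind Flow Matching and blind denoisers, and it allows for learning error.

## 1 Introduction

Diffusion and flow models [2, 3, 4] generate samples by integrating a field that changes with the noise level. Their correctness rests on a conservation law: at each time, the sampler has the law of the data corrupted to that level.

Autonomous models give up this law. Blind denoisers [5, 6] and Equilibrium Matching (EqM) [7] learn a single field $f^*(u)$ and follow it. Sahraee-Ardakan, Delbracio and Milanfar [1] relate this field to the marginal energy

$$E_{\rm marg}(u)=-\log\int p(u\mid t)\,p(t)\,dt .$$

This energy has an infinitely deep well at each data point. They argue that the model descends it in a conformal metric that cancels the singularity, and they ask whether the resulting trajectories are valid for generation.

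A conformal metric changes the speed of descent but not its path. Validity is therefore a question about how the wells divide the initial noise among their basins. For a general energy, basin sizes have no relation to probabilities. Concentration of the noise-level posterior does not settle the matter directly either. Trajectories choose their basins near saddle points, where small errors in a deterministic flow can be greatly amplified.

This paper answers the question in three steps.

1. **A Hidden Coulomb Potential.** For finite data and power-law priors, we derive an exact formula for the basin masses. It gives a total variation error of at most about $|\alpha-2|\log N/D$, with no assumption on the positions of the points (Theorem 1).
2. **The Capacity of the Landscape.** We construct data on which this order is attained, both for energy descent and for EqM. Unless $\alpha=2$, descent is asymptotically correct on all $N$-point distributions if and only if $\log N=o(D)$ (Theorem 2).
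3. **General Autonomous Generation.** For any bounded data and any regular weighting, the autonomous flow is accurate once $D$ exceeds the covering entropy of the data by logarithmic factors. The field need not be a gradient (Theorem 3).

All three proofs use the conformal freedom emphasized in [1]. Since rescaling the field does not move its trajectories, we choose the rescaling that makes its flux almost conserved.

## 2 Related Work

**Noise-Blind Sampling.** Sun et al. [6] showed empirically that most denoising generative models tolerate the removal of noise conditioning. They also bounded the deviation from a conditioned sampler. The closest quantitative guarantee is that of Kadkhodaie, Pooladian, Chewi and Simoncelli [8]. For a stochastic sampler and data of covering entropy $k$, they bound the KL cost of blindness by a multiple of $k^3/D+k^5/D^2$. The multiple diverges as the injected noise tends to zero. Theorem 3 needs no injected noise and replaces $D\gg k^3$ by $D\gg k$, up to logarithms. Its target differs from theirs in that the final noise level is randomized within a constant factor.

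Shen [9] proved that the minimax error for estimating the noise level is $D^{-1/2}+k/D$, up to logarithms, and noted that this gives no lower bound for sampling. Like the construction in [9], our lower bound uses a point cloud that imitates noise.

**Conserved Fluxes.** A flux whose divergence is "source minus target" transports the source to the target. This principle underlies Dacorogna–Moser transport [10], gravitational allocation [11] and Poisson flow [12]. Lee et al. [13] used it to prove that blind Flow Matching with a uniform prior is exact on smooth manifolds of codimension at least two. They also showed that the EqM loss can produce biased samples.

Zhou, Zhang and Wright [14] proved regional coverage for ascent on a multiscale density, under geometric conditions. Their error is the $L^1$ residual of a divergence identity, a device we also use. In our notation, [13] and [14] concern a constant weight $W$, or a discretization of it. We treat nonconstant weights, for which the unrescaled residual is of order one in every dimension.

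**Energy Landscapes.** Under additive noise, the blind denoising field is exactly a positive multiple of a gradient [14, 15]. In the plane, Steinerberger [16] bounded the share of Riesz field lines captured by one particle of an aggregate, by a different method. We know of no earlier form of the inequalities in Theorem 1, and of no earlier general bound on the bias of EqM.

## 3 Preliminaries: One Weight Function for Autonomous Samplers

Let the data $x$ lie in the ball of radius $R$ in $\mathbb R^D$, and let $\epsilon\sim\mathcal N(0,I)$ be independent of $x$. We use the affine corruption of [1, 6], scaled so that the largest noise level is $1$. Index the noise level by $b=e^{-\tau}$ and set

$$U_\tau=a(\tau)\,x+e^{-\tau}\epsilon,\qquad \tau\ge0 .$$

Here $a:[0,\infty)\to[0,1]$ is nondecreasing and absolutely continuous. Let $p_\tau$ be the density of $U_\tau$. For a weight $W(\tau)>0$, define

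$$\rho=\int_0^\infty W p_\tau\,d\tau,\qquad J(u)=\int_0^\infty W p_\tau(u)\,\mathbb E[\dot U_\tau\mid U_\tau=u]\,d\tau,\qquad v=\frac J\rho. \tag{1}$$

Suppose training draws $b$ from a density $\pi$ on $(0,1]$, so that $\tau$ has density $b\pi(b)$. We have $\dot U_\tau=-b\epsilon$ when $a=1$, and $\dot U_\tau=b(x-\epsilon)$ when $a=1-b$. Each direction in Table 1 is therefore $v$ times a positive function, for the stated $W$.

**Table 1.** Autonomous samplers and their weights.

| Model | $a$ | Sampling direction | $W$ |
|---|---|---|---|
| Marginal-energy descent | $1$ | $-\nabla E_{\rm marg}=-\mathbb E[\epsilon/b\mid u]$ | $\pi/b$ |
| Noise prediction | $1$ | $-\mathbb E[\epsilon\mid u]$ | $\pi$ |
| Signal prediction | $1$ | $\mathbb E[x\mid u]-u$ | $b\pi$ |
| Flow Matching | $1-b$ | $\mathbb E[x-\epsilon\mid u]$ | $\pi$ |
| EqM | $1-b$ | $\mathbb E[c(b)(x-\epsilon)\mid u]$ | $c\pi$ |

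By *standard EqM* we mean $c(b)=b$ with uniform $\pi$, as in [1]. For standard EqM and for signal prediction, the sampling direction equals $v$.

We call $W$ **$\Lambda$-regular** if $\ell=\log W$ is $\Lambda$-Lipschitz in $\tau$ and $\ell'$ has variation at most $\Lambda$ on every interval of length one. Every power of $b$ is regular. So is the truncated EqM weight $\min\{1,b/b_0\}$, with $\Lambda=1$.

Away from the noise-free points $ax$, integrating the continuity equation gives

$$\nabla\cdot J=W(0)\,p_0+\int_0^\infty W'(\tau)\,p_\tau\,d\tau . \tag{2}$$

If $W$ is constant, the flux is created by the initial noise and conserved until it reaches the data. This is the known exact case. For standard EqM, $W=e^{-\tau}$, and the last term is a sink with the same total mass as the source.

*When the flux is this far from conserved, how far is the law of the sampler from the data?*

## 4 The Basins of the Marginal Energy

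Let $D\ge3$, and let the data take distinct values $x_1,\dots,x_N$ with probabilities $w_i>0$. Let $u=x+\sigma\epsilon$, where $\sigma$ has density proportional to $\sigma^{\alpha-1}$ on $(0,M]$ and $0<\alpha<D$. The uniform prior is $\alpha=1$.

Start from $\mathcal N(0,M^2I)$ and descend $E_{\rm marg}$ in any conformal metric. Let $\hat w_i(M)$ be the probability of ending at $x_i$. Let $\hat w_0(M)$ be the remaining probability, and put $w_0=0$. Throughout, $\hat w$ denotes any limit point of $\hat w(M)$ as $M\to\infty$.

**Theorem 1 (Basin masses).** *Let $\theta=(D-2)/(D-\alpha)$.*

*(a) If $\alpha\ge2$, then $\hat w_i\ge w_i^\theta$ for every $i$, and*

$$\mathrm{TV}(\hat w,w)\le\frac{\alpha-2}{D-\alpha}\sum_{i=1}^N w_i\log\frac1{w_i}.$$

*(b) If $\alpha\le2$, then $\hat w_0=0$ and $\hat w_i\le w_i^\theta$ for every $i$, and*

$$\mathrm{TV}(\hat w,w)\le\frac{2-\alpha}{D-2}\,\log N .$$

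For example, take any $50{,}000$ points in dimension $3072$, the size of CIFAR-10, with the uniform prior. The total variation error is below $0.0036$.

### 4.1 A Hidden Coulomb Potential

Put $s=D-\alpha$. As $M\to\infty$, a constant multiple of the marginal density converges to the Riesz potential

$$\Phi(u)=\sum_i w_i|u-x_i|^{-s}.$$

Let $q(u)=\sum_i w_i|u-x_i|^{-s-2}$. Let $m(u)$ be the mean of the points $x_i$ under the probabilities $w_i|u-x_i|^{-s-2}/q(u)$, and let $V(u)$ be their mean squared distance from $m(u)$. Direct computation gives

$$\nabla\Phi=sq\,(m-u),\qquad \Delta\Phi=-s(\alpha-2)\,q,\qquad \Phi=q\,\big(|m-u|^2+V\big). \tag{3}$$

The function $\Psi=\Phi^\theta$ has the same gradient lines as $\Phi$. Since $\theta-1=(\alpha-2)/s$,

$$\Delta\Psi=\theta\Phi^{\theta-2}\big(\Phi\Delta\Phi+(\theta-1)|\nabla\Phi|^2\big)=-(D-2)(\alpha-2)\,\Phi^{\theta-2}q^2V. \tag{4}$$

Near $x_i$ we have $\Psi\sim w_i^\theta|u-x_i|^{2-D}$, and at infinity $\Psi\sim|u|^{2-D}$. So $\Psi$ is the Coulomb potential of point charges $w_i^\theta$ and a diffuse charge of one sign. By Gauss's law, each basin receives a share of the noise equal to the charge it contains. Appendix B gives the full proof.

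### 4.2 The Capacity of the Landscape

**Theorem 2 (Matching lower bound).** *For each $\alpha>0$ with $\alpha\ne2$, there are constants $c,D_0,N_0>0$ with the following property. For all $D\ge D_0$ and $N\ge N_0$, some distribution on at most $N$ points satisfies*

$$\mathrm{TV}(\hat w,w)\ge c\,\min\{1,\ \log N/D\}.$$

The example puts half its mass at the origin and scatters the rest over a sphere. The bias appears in the probability of the origin, so it is visible in the proportions of two well-separated classes. The proof is in Appendix C.

Both theorems also describe the trained fields. By Table 1, a noise predictor trained with exponent $\alpha$ has the field lines of the marginal energy with exponent $\alpha+1$. For a signal predictor the exponent is $\alpha+2$. We prove in addition that **Theorems 1 and 2 hold with $\alpha=3$ for standard EqM**, trained on the rescaled points $x_i/M$ and started from $\mathcal N(0,I)$.

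## 5 Autonomous Generation for General Data

We return to the setting of Section 3, with data of any scale and shape. Fix a final noise level $\delta=e^{-T}\le1$ and put $r_0=e^{-T-1}/\sqrt D$. Choose $z_1,\dots,z_N$ in the ball of radius $R$ so that every point of the support is within $r_0$ of one of them. Define

$$k=1+\log N,\qquad L=2+\log\frac{1+R}{\delta}.$$

For data in a $d$-dimensional subspace, one can take $k\le1+d\log(1+2R/r_0)$.

### 5.1 A Geometric Clock

Let $\mathcal L_j$ be a line through the origin containing $z_j$, and set

$$h(u)=\min_j\operatorname{dist}(u,\mathcal L_j),\qquad \hat\tau(u)=\log\frac{\sqrt D}{h(u)},\qquad A=\{\hat\tau\le T+1\}=\{h\ge Dr_0\}.$$

The function $\hat\tau$ estimates $\tau$ from position alone. The field $v$ is smooth on the open set $O=\{h>2r_0\}$, which contains $A$ when $D\ge3$.

Let $\tilde v=v+\eta$ be a $C^1$ field on $O$, where $\eta$ is the learning error. Solve $\dot Y_t=\tilde v(Y_t)$ from $Y_0\sim\mathcal N(0,I)$. Draw $\Theta$ uniformly from $[T,T+1]$, independently of everything else. We consider two outputs $Y$.

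- **Timed rule.** Output $Y_\Theta$. This is the usual sampler for standard EqM and signal prediction, with a randomized stopping time. It does not use $\hat\tau$.
- **First-passage rule.** Output the first point at which $\hat\tau$ rises to $\Theta$. This depends only on the field lines, so it applies to every row of Table 1 in every conformal metric.

A run fails if it leaves $O$ or blows up before it stops. Under the second rule it also fails if $\hat\tau(Y_0)\ge\Theta$ or if the level $\Theta$ is never reached. Failures count as errors in total variation.

As in other analyses of ODE samplers [17], our measure of learning error involves a derivative:

$$\varepsilon_{\rm fit}^2=\mathbb E\int_0^\infty \mathbf 1_A(U_\tau)\left[\Big(\nabla\cdot\eta(U_\tau)-\frac{\langle\eta(U_\tau),\epsilon\rangle}{b}\Big)^2+\frac{|\eta(U_\tau)|^2}{h(U_\tau)^2}\right]d\tau .$$

It is evaluated on noisy data rather than on the sampler's trajectories.

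### 5.2 The Sampling Guarantee

**Theorem 3 (Autonomous flows sample the data).** *Let $D\ge3$ and let $W$ be $\Lambda$-regular. Under either stopping rule,*

$$\mathrm{TV}\big(\mathrm{Law}(Y),\mathrm{Law}(U_\Theta)\big)\le\frac{a(0)R}{2}+C_\Lambda\left[L\Big(\frac1{\sqrt D}+\frac kD\Big)+\sqrt L\;\varepsilon_{\rm fit}\right],$$

*where $C_\Lambda$ depends only on $\Lambda$.*

The target $U_\Theta$ is the data corrupted at a noise level between $\delta/e$ and $\delta$. The first term is the usual initialization error, and it vanishes for EqM and Flow Matching. The bound involves no Lipschitz constant of the field and no smoothness of the support.

The idea is to replace $J$ by $J/W(\hat\tau)$. This leaves the field lines unchanged. It also replaces the weight along a noising path by $W(\tau)/W(\hat\tau(U_\tau))$, which is nearly constant if the clock is accurate. The sink in (2) then almost cancels, and what remains bounds the sampling error without amplification. The cancellation needs the clock to have the right rate as well as the right value. Appendix D proves both, and Appendix E completes the proof.

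## 6 Conclusion

Deterministic descent on the marginal energy is a sampler. For a wide power-law prior with $\alpha\neq2$, its worst-case bias on $N$ points has order $\min\{1,\log N/D\}$. For general data and regular weights, autonomous flows are accurate once the covering entropy is small compared with the dimension. This explains how EqM can be biased in low dimensions and still be accurate on high-dimensional data of low complexity.

The results concern continuous time, and Theorems 1 and 2 concern the limit $M\to\infty$. We do not claim that the factor $L$ or the term $D^{-1/2}$ in Theorem 3 is necessary. Weights with unbounded logarithmic slope, such as logit-normal ones, are not covered. Neither is the variance-preserving DDIM sampler discussed in [1], which is not a time change of an autonomous flow.

# Appendices

## A Integration by Parts Along a Flow

The following standard fact lets us avoid any regularity assumption on basin boundaries.

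**Lemma 1.** *Let $X$ be a $C^1$ field on an open set, with local flow $\phi_t$. Let $G$ be bounded and measurable, and let $\varphi$ be Lipschitz with compact support in that set. Then*

$$\lim_{t\downarrow0}\int\varphi\,\frac{G\circ\phi_t-G}{t}\,du=-\int G\,\nabla\cdot(\varphi X)\,du .$$

*Proof.* For small $t$, a change of variables gives

$$\int\varphi\,(G\circ\phi_t)=\int G\,(\varphi\circ\phi_{-t})\det\nabla\phi_{-t}.$$

The factor multiplying $G$ on the right is supported in a fixed compact set and is uniformly Lipschitz in $t$. By Liouville's formula, its derivative at $t=0$ is $-\nabla\cdot(\varphi X)$ wherever $\varphi$ is differentiable, hence almost everywhere. Dominated convergence finishes the proof. ∎

## B Derivation of the Basin Masses

### B.1 The Limit of a Wide Prior

To treat energy descent and EqM together, let $\kappa\in\{0,1\}$ and define

$$X_M(u)=\sum_i w_iK_i(u)(x_i-u),\qquad K_i(u)\propto\int_0^M\sigma^{\alpha-3}\,\mathcal N\big(u;(1-\kappa\sigma/M)x_i,\sigma^2I\big)\,d\sigma .$$

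For $\kappa=0$, this is a constant multiple of the gradient of the marginal density. For $\kappa=1$ and $\alpha=3$, it has the field lines of standard EqM on the points $x_i/M$, after space is magnified by $M$.

Write $z=u-x_i$ and substitute $y=|z|/\sigma$. With a suitable common normalization,

$$K_i(u)=|z|^{-s-2}\,H\Big(\frac{|z|}M,\frac z{|z|},\frac{\kappa x_i}M\Big),\qquad H(t,\omega,\xi)=\frac{\int_t^\infty y^{s+1}e^{-|y\omega+\xi|^2/2}\,dy}{\int_0^\infty y^{s+1}e^{-y^2/2}\,dy}. \tag{5}$$

The function $H$ is positive and $C^1$ on $[0,\infty)\times S^{D-1}\times\mathbb R^D$, and $H(0,\omega,0)=1$. Hence $X_M\to\nabla\Phi/s$ in $C^1$ on compact sets that avoid the data.

For $1\le i\le N$, let $G_i^M$ be the indicator of the basin of $x_i$ under $X_M$, and put $G_0^M=1-\sum_{i\ge1}G_i^M$. Choose a sequence $M\to\infty$ along which $\hat w(M)\to\hat w$ and each $G_i^M$ converges weak-* in $L^\infty$. Call the limits $G_i$. They take values in $[0,1]$. Write $\langle F\rangle_r$ for the average of $F$ over the sphere $|u|=r$.

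**Lemma 2.** *For $0\le i\le N$:*

1. *$G_i=\delta_{ij}$ almost everywhere in a neighborhood of each $x_j$.*
2. *$\int G_i\,\nabla\cdot(\varphi\nabla\Phi)=0$ for every Lipschitz $\varphi$ whose support is compact and avoids the data.*
3. *$\langle G_i\rangle_r\to\hat w_i$ as $r\to\infty$ outside a null set of radii.*

*Proof.* (1) By (5), near $x_j$ the $j$-th term of $X_M$ has size at least $c|u-x_j|^{-s-1}$ and the other terms are bounded, uniformly in $M\ge1$. So there is a ball around $x_j$, independent of $M$, in which $|u-x_j|$ decreases to zero along the flow. This also shows that the basins are open.

(2) The function $G_i^M$ is constant along the flow of $X_M$. Lemma 1 gives $\int G_i^M\,\nabla\cdot(\varphi X_M)=0$. The second factor converges in $L^1$, so we may pass to the limit.

(3) In this part, constants may depend on $D$, $\alpha$ and the data. The field $X_M$ is a positive multiple of $m_M(u)-u$, where $m_M=\sum w_iK_ix_i/\sum w_iK_i$ has norm at most $R$. On $|u|>2R$ the radius decreases strictly, so we can use $y=1/|u|$ as time. The direction $\omega=u/|u|$ then satisfies

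$$\frac{d\omega}{dy}=\frac{m_M-\langle m_M,\omega\rangle\omega}{1-y\langle m_M,\omega\rangle},\qquad m_M=m_M(\omega/y). \tag{6}$$

Fix $B\ge1$ and let $M\ge R$. For $2R<|u|\le BM$, formula (5) gives $|\nabla\log K_i|\le C_B/|u|$. Hence $\|\nabla m_M\|\le C_B/|u|$, after enlarging $C_B$. The right side of (6) is therefore bounded in $C^1(S^{D-1})$ by a constant $C_B'$ independent of $M$.

Let $2R<r\le r'\le BM$. By Liouville's formula, the flow from radius $r'$ to radius $r$ distorts normalized surface measure by a factor of at most $e^{C'_B/r}$. The initial point $M\epsilon$ has a uniform direction independent of its norm, so

$$\big|\hat w_i(M)-\langle G_i^M\rangle_r\big|\le e^{C'_B/r}-1+\mathbb P(|\epsilon|>B)+\mathbb P(|\epsilon|<r/M).$$

Integrate over intervals of radii and let $M\to\infty$. For almost every $r>2R$,

$$|\hat w_i-\langle G_i\rangle_r|\le e^{C'_B/r}-1+\mathbb P(|\epsilon|>B).$$

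Now let $r\to\infty$, and then let $B\to\infty$ through the integers. ∎

### B.2 Proof of Theorem 1

Let $\beta$ be a cutoff that vanishes near the data and near infinity. It rises linearly in $|u-x_j|$ from $0$ to $1$ on each shell $t\le|u-x_j|\le2t$. It falls linearly in $|u|$ from $1$ to $0$ on $r\le|u|\le2r$. Apply Lemma 2(2) with $\varphi=\beta\,\theta\Phi^{\theta-1}$:

$$\int G_i\,\beta\,\Delta\Psi+\int G_i\,\nabla\beta\cdot\nabla\Psi=0 .$$

As $u\to x_j$,

$$\nabla\Psi=-(D-2)\,w_j^\theta\,\frac{u-x_j}{|u-x_j|^{D}}+o(|u-x_j|^{1-D}).$$

As $u\to\infty$, we have $\nabla\Psi=-(D-2)u|u|^{-D}+o(|u|^{1-D})$.

Let $t\to0$ and $r\to\infty$. By Lemma 2(1) and (3), the second integral tends to $(D-2)|S^{D-1}|(\hat w_i-w_i^\theta)$. By (4), the first integrand has one sign, so monotone convergence applies. We obtain the exact formula

$$\hat w_i=w_i^\theta+\frac{\alpha-2}{|S^{D-1}|}\int G_i\,\Phi^{\theta-2}q^2V\,du,\qquad 0\le i\le N .$$

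The integral is nonnegative. This proves both pointwise inequalities, and it gives $\hat w_0=0$ when $\alpha\le2$.

For $\gamma\ge1$ and $0\le y\le1$, we have $y-y^\gamma\le(\gamma-1)\,y\log(1/y)$. If $\alpha\ge2$, this gives

$$\mathrm{TV}(\hat w,w)=\sum_i(w_i-\hat w_i)_+\le(\theta-1)\sum_iw_i\log\frac1{w_i}.$$

If $\alpha\le2$, then $w_i\ge\hat w_i^{1/\theta}$, and so

$$\mathrm{TV}(\hat w,w)=\sum_i(\hat w_i-w_i)_+\le\Big(\frac1\theta-1\Big)\sum_i\hat w_i\log\frac1{\hat w_i}\le\frac{2-\alpha}{D-2}\log N .\qquad∎$$

## C Proof of the Lower Bound

Let $n=\min\{\lfloor(N-1)/2\rfloor,\lfloor e^D\rfloor\}$. By choosing $D_0$ and $N_0$, we may assume that $D\ge2\alpha$ and that $n$ exceeds any given constant depending on $\alpha$. Then $D/2\le s+2\le2D$.

Put mass $1/2$ at $x_1=0$. Put mass $1/(4n)$ at each of $\pm y_1,\dots,\pm y_n$, where the $y_j$ are unit vectors chosen in Step 3. For $|u|=r$, define

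$$S(u)=\frac1{2n}\sum_{j,\pm}\Big(\frac r{|u\mp y_j|}\Big)^{s+2},\qquad Q=r^{s+2}q=\frac{1+S}2,\qquad \zeta=\frac{\langle m(u),u\rangle}{r^2}.$$

In each pair $\pm y_j$, the point with nonnegative inner product with $u$ is at least as close to $u$ as the other. It therefore has at least as much weight in $m(u)$. Hence $\zeta\ge0$.

**Step 1: A flux identity.** The field $F=r^{2-\alpha}\nabla\Phi/s$ equals $r^{-D}Q\,(m-u)$. By (3),

$$\nabla\cdot F=-(\alpha-2)\,r^{-D}Q\zeta .$$

Put $f(r)=\langle G_1Q(1-\zeta)\rangle_r$. Apply Lemma 2(2) with radial test functions. The points $\pm y_j$ may be cut out at no cost, since $G_1$ vanishes near them. In the sense of distributions, this gives

$$f'(r)=(\alpha-2)\,\langle G_1Q\zeta\rangle_r/r .$$

As $u\to0$ we have $Q\to1/2$ and $\zeta\to0$. As $u\to\infty$ we have $Q\to1$ and $\zeta\to0$. By Lemma 2, $f$ therefore runs monotonically from $1/2$ to $\hat w_1$, and

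$$|\hat w_1-\tfrac12|=|\alpha-2|\int_0^\infty\langle G_1Q\zeta\rangle_r\,\frac{dr}r. \tag{7}$$

If $\hat w_1\le1/4$, the theorem holds with $c=1/4$. Otherwise, for almost every $r$,

$$\langle G_1Q\rangle_r\ge f(r)\ge1/4. \tag{8}$$

**Step 2: A lower bound on $\zeta$.** Expanding $|u-x_i|^2$ gives

$$\Phi/q=r^2-2r^2\zeta+\frac S{1+S}.$$

Jensen's inequality gives $\Phi\le q^{s/(s+2)}$. Since $q\ge r^{-s-2}/2$,

$$\Phi/q\le2^{2/(s+2)}r^2\le\Big(1+\frac2{s+2}\Big)r^2 .$$

Combining the two displays,

$$\zeta\ge\frac{S}{2r^2(1+S)}-\frac2D. \tag{9}$$

**Step 3: Choice of the points.** Draw the $y_j$ independently and uniformly from the unit sphere. Put $r_1=8\sqrt{D/\log n}\ge8$. Fix $u=r\omega$ with $|\omega|=1$ and $r_1\le r\le2r_1$, and let $X=(r/|u-y_1|)^{s+2}$.

The mean value property gives $\mathbb E(r/|u-y_1|)^{D-2}=1$. The ratio lies in $[1/2,2]$, and $(s+2)-(D-2)=4-\alpha$. So $\mathbb EX\ge2c_1$, where $c_1=2^{-1-|4-\alpha|}$.

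For the second moment, note that

$$|u-y_1|^2/r^2\ge1-2|\langle\omega,y_1\rangle|/r\ge e^{-4|\langle\omega,y_1\rangle|/r}.$$

The standard bound $\mathbb Ee^{t\langle\omega,y_1\rangle}\le e^{t^2/(2D)}$ then gives

$$\mathbb EX^2\le\mathbb Ee^{8D|\langle\omega,y_1\rangle|/r}\le2e^{32D/r^2}\le2\sqrt n .$$

Thus $S(u)$ is an average of $n$ independent terms, each with mean at least $2c_1$ and second moment at most $2\sqrt n$. By Chebyshev's inequality, for large $n$,

$$\mathbb P(S(u)<c_1)\le\frac2{c_1^2\sqrt n}\le\frac18 .$$

Give the shell $r_1\le|u|\le2r_1$ the measure $d\omega\,dr/r$. By Fubini's theorem, we can fix distinct points $\pm y_j$ for which $\{S<c_1\}$ occupies at most one eighth of the shell.

**Step 4: Conclusion.** On $\{S<c_1\}$ we have $Q\le1$. So (8) gives

$$\int_{r_1}^{2r_1}\big\langle G_1Q\,\mathbf 1_{S\ge c_1}\big\rangle_r\,\frac{dr}r\ge\frac{\log2}8 .$$

On the part of the shell where $S\ge c_1$, inequality (9) gives, for large $n$,

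$$\zeta\ge\frac{c_1\log n}{1024\,D}-\frac2D\ge\frac{c_1\log n}{2048\,D}.$$

By (7), $|\hat w_1-w_1|\ge c_\alpha\log n/D$. Finally, $\log n\ge\frac12\min\{\log N,D\}$ for large $N$ and $D$. This proves Theorem 2. ∎

## D Accuracy of the Geometric Clock

We use the notation of Section 5. Almost every $u$ has a unique nearest line, and there $\hat\tau$ is smooth with $|\nabla\hat\tau|=1/h$. The level sets of $\hat\tau$ are null. Write

$$\hat\tau_\tau=\hat\tau(U_\tau),\qquad \lambda_\tau=\nabla\hat\tau(U_\tau)\cdot\dot U_\tau$$

for the reading and the rate of the clock along a noising path.

**Lemma 3.** *Suppose $k\le D$. There are nonnegative random variables $\Xi$ and $Z$ with the following properties.*

1. *Almost surely, for all $\tau$: if $U_\tau\in A$ then $|\hat\tau_\tau-\tau|\le\Xi$, and if $U_\tau\notin A$ then $\tau\ge T+1-\Xi$.*
2. *Almost surely, $\int_0^\infty\mathbf 1_A(U_\tau)\,|\lambda_\tau-1|\,d\tau\le CZ^2(L+\Xi)$.*
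3. *For each $p\ge1$ and all $D$ large enough in terms of $p$,*

$$\|\Xi\|_p\le C_p\Big(\frac1{\sqrt D}+\frac kD\Big),\qquad \|Z^2\|_p\le C_p\frac kD,\qquad \mathbb Ee^{p\Xi}\le C_p .$$

*Proof.* For each pair $i,j$, including $i=j$, let $P_{ij}$ be the orthogonal projection onto a two-dimensional subspace containing $\mathcal L_i$ and $\mathcal L_j$. Define

$$\Omega=\max_{i,j}\frac{|P_{ij}\epsilon|^2}{|P_{ij}^\perp\epsilon|^2},\qquad \Xi=\Big|\log\frac{|\epsilon|}{\sqrt D}\Big|+\frac12\log(1+\Omega)+\frac2D,\qquad Z=2\sqrt\Omega+\frac1{\sqrt D}.$$

**Moments.** The variable $|P_{ij}\epsilon|^2/2$ is standard exponential and is independent of $|P_{ij}^\perp\epsilon|^2\sim\chi^2_{D-2}$. So each ratio exceeds $t$ with probability $(1+t)^{-(D-2)/2}$. By a union bound, $\log(1+\Omega)$ is stochastically dominated by $\frac2{D-2}(2\log N+\mathcal E)$, where $\mathcal E$ is standard exponential.

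For large $D$, it follows that $\|\log(1+\Omega)\|_p\le C_pk/D$ and $\mathbb E(1+\Omega)^p\le C_p$. Since $\Omega\le(1+\Omega)\log(1+\Omega)$, we also have $\|\Omega\|_p\le C_pk/D$.

For $\xi=\log(|\epsilon|/\sqrt D)$, the standard chi-square bounds give $\|\xi\|_p\le C_pD^{-1/2}$ and $\mathbb Ee^{p|\xi|}\le C_p$ for large $D$. This proves (3).

**Reading.** Choose $i$ with $|x-z_i|\le r_0$. Write $U=U_\tau=az_i+y$, so that $|y-b\epsilon|\le r_0$. Let $\mathcal L_j$ be a nearest line to $U$, and put $P=P_{ij}$ and $h=h(U)$. Then $|P^\perp y|\le h\le|y|$, and therefore

$$h-r_0\le b|\epsilon|\le\sqrt{1+\Omega}\,(h+r_0). \tag{10}$$

On $A$ we have $r_0\le h/D$. Taking logarithms in (10) gives $|\hat\tau_\tau-\tau|\le\Xi$. Off $A$ we have $h+r_0\le(1+1/D)\sqrt D\,e^{-T-1}$, and (10) gives $T+1-\tau\le\Xi$. This proves (1).

**Rate.** Let $U\in A$ have a unique nearest line $\mathcal L_j$, and let $\Pi$ be the orthogonal projection onto $\mathcal L_j^\perp$. Then $\nabla\hat\tau(U)=-\Pi U/h^2$ and $\dot U=(a+\dot a)x-U$. Hence

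$$\lambda_\tau-1=-(a+\dot a)\,\frac{\langle\Pi U,x\rangle}{h^2}. \tag{11}$$

We bound the inner product using three estimates. First,

$$|Py|\le\sqrt\Omega\;b|P^\perp\epsilon|+r_0\le\sqrt\Omega\,(h+r_0)+r_0\le Zh .$$

Second, $P$ commutes with $\Pi$, and $P^\perp\Pi U=P^\perp y$. Therefore

$$|P\Pi U|^2=h^2-|P^\perp y|^2\le|Py|^2\le Z^2h^2 .$$

Third, $\Pi z_i$ lies in the range of $P$, and $a\,\Pi z_i=P\Pi U-\Pi Py$. So $|\Pi z_i|\le\min\{R,\,2Zh/a\}$.

Now $\langle\Pi U,z_i\rangle=\langle P\Pi U,\Pi z_i\rangle$, and $|\langle\Pi U,x-z_i\rangle|\le hr_0\le h^2/D$. We also have $Z^2\ge1/D$ and $Zh\ge\delta/e$. Substituting into (11),

$$|\lambda_\tau-1|\le(a+\dot a)\,Z^2\Big(1+\min\Big\{\frac{eR}\delta,\frac2a\Big\}\Big).$$

By (1), $U_\tau\in A$ forces $\tau\le T+1+\Xi$. So the term with the factor $a$ integrates to at most $3Z^2(T+1+\Xi)$. The term with the factor $\dot a$ integrates to at most

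$$Z^2\int_0^1\big(1+\min\{eR/\delta,\,2/a\}\big)\,da\le CZ^2L .$$

This proves (2). ∎

## E Proof of the Sampling Guarantee

Constants in this section depend only on $\Lambda$. We may assume that $k\le D$, that $D$ is large in terms of $\Lambda$, and that $\varepsilon_{\rm fit}<\infty$, since otherwise the bound is trivial. We have $\mathrm{TV}(\mathcal N(0,I),p_0)\le a(0)R/2$, so it suffices to treat $Y_0=U_0$. Put

$$\varepsilon_*=L\,(D^{-1/2}+k/D).$$

### E.1 The Rescaled Flux

On $O$ we have $|u-ax|>r_0$ for all $a\in[0,1]$ and all $x$ in the support. There the Gaussian kernels in (1) and their derivatives decay faster than any exponential in $\tau$, while $W$ grows at most exponentially. So $\rho$ is positive, and $\rho$ and $J$ are smooth, on $O$.

For $\varphi\in C_c^\infty(O)$,

$$\int\nabla\varphi\cdot J=\int_0^\infty W\,\frac d{d\tau}\mathbb E\varphi(U_\tau)\,d\tau=-W(0)\,\mathbb E\varphi(U_0)-\int_0^\infty W'\,\mathbb E\varphi(U_\tau)\,d\tau .$$

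This proves (2) on $O$.

Let $\ell'$ denote the right derivative of $\ell=\log W$. Extend $\ell$ linearly to $\tau<0$ with slope $\ell'(0)$. Define

$$\psi(u)=\frac1{W(\hat\tau(u))},\qquad \Gamma_\tau=\frac{W(\tau)}{W(\hat\tau_\tau)}.$$

For nonnegative or integrable $F$, we then have $\int\psi\rho F=\mathbb E\int\Gamma_\tau F(U_\tau)\,d\tau$. By Lemma 3(1), whenever $U_\tau\in A$,

$$\Gamma_\tau\le e^{\Lambda\Xi},\qquad|\Gamma_\tau-1|\le\Lambda\Xi e^{\Lambda\Xi},\qquad\tau\le T+1+\Xi. \tag{12}$$

**Lemma 4.** *Let $G$ be measurable, with $|G|\le1$ and $G=0$ off $A$. Then*

$$\Big|\int G\,\nabla\cdot(\psi\rho\tilde v)-\mathbb EG(U_0)\Big|+\int_A\psi\rho\,|\tilde v\cdot\nabla\hat\tau-1|\le C\big(\varepsilon_*+\sqrt L\,\varepsilon_{\rm fit}\big).$$

*Moreover, $\nabla\cdot(\psi\rho\tilde v)$, $\psi|J|$ and $\psi\rho|\eta|/h$ are integrable on $A$.*

*Proof.* We first treat $v$. By Jensen's inequality, (12), Lemma 3 and Hölder's inequality,

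$$\int_A\psi\rho\,|v\cdot\nabla\hat\tau-1|\le\mathbb E\int\mathbf 1_A(U_\tau)\,\Gamma_\tau\,|\lambda_\tau-1|\,d\tau\le C\varepsilon_*. \tag{13}$$

Almost everywhere, $\nabla\psi=-\ell'(\hat\tau)\,\psi\nabla\hat\tau$. Together with (2), this gives

$$\int G\,\nabla\cdot(\psi J)=\mathbb E[\Gamma_0G(U_0)]+\mathbb E\int\Gamma_\tau G(U_\tau)\big[\ell'(\tau)-\ell'(\hat\tau_\tau)\lambda_\tau\big]\,d\tau .$$

By (12), the first term is within $C\varepsilon_*$ of $\mathbb EG(U_0)$. The bracket is bounded in absolute value by

$$\Lambda|\lambda_\tau-1|+|\ell'(\tau)-\ell'(\hat\tau_\tau)| .$$

The first summand is controlled by (13). When $U_\tau\in A$, the second is at most the variation of $\ell'$ on $[\tau-\Xi,\tau+\Xi]$. By Fubini's theorem, the integral of this variation over $0\le\tau\le T+1+\Xi$ is at most $2\Lambda\Xi\,(T+2+3\Xi)$. Its contribution is therefore also at most $C\varepsilon_*$.

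We now treat $\eta$. Using $\nabla p_\tau(u)=-p_\tau(u)\,\mathbb E[\epsilon/b\mid U_\tau=u]$ and $|\nabla\hat\tau|=1/h$,

$$\int_A\Big(|\nabla\cdot(\psi\rho\eta)|+\psi\rho\frac{|\eta|}h\Big)\le\mathbb E\int\mathbf 1_A\Gamma_\tau\Big(\Big|\nabla\cdot\eta-\frac{\langle\eta,\epsilon\rangle}b\Big|+(\Lambda+1)\frac{|\eta|}h\Big)d\tau ,$$

where the functions on the right are evaluated at $U_\tau$. By (12), $\mathbb E\int\mathbf 1_A\Gamma_\tau^2\,d\tau\le CL$. The Cauchy–Schwarz inequality then bounds the right side by $C\sqrt L\,\varepsilon_{\rm fit}$.

These estimates also show that the integrals converge absolutely. Finally, $\int_0^\infty|\dot U_\tau|\,d\tau\le R+|\epsilon|$, so $\int_A\psi|J|\le\mathbb E[e^{\Lambda\Xi}(R+|\epsilon|)]<\infty$. ∎

### E.2 The Value Function of the Sampler

Fix a continuous function $g$ on $\mathbb R^D$ with $|g|\le1$, and give failed runs the value $0$. Let $\chi=\mathbf 1_{[T,T+1]}$, and let $\phi_t$ be the flow of $\tilde v$ in $O$. Read $g(\phi_tu)$ as $0$ once the trajectory ceases to exist.

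For the timed rule, define

$$G(u)=\int_0^\infty\chi(\hat\tau(u)+t)\,g(\phi_tu)\,dt .$$

For the first-passage rule, let $Y^\vartheta(u)$ be the first point on the trajectory from $u$ at which $\hat\tau=\vartheta$, and define

$$G(u)=\int_{\hat\tau(u)}^\infty\chi(\vartheta)\,g(Y^\vartheta(u))\,d\vartheta .$$

In both cases $G$ is measurable, $|G|\le1$, and $G=0$ off $A$.

**Lemma 5.** *Put $\lambda(u)=\tilde v\cdot\nabla\hat\tau$. The quotients $(G\circ\phi_t-G)/t$ are bounded on compact subsets of $O$, uniformly for small $t>0$. For almost every $u$,*

$$\limsup_{t\downarrow0}\Big|\frac{G(\phi_tu)-G(u)}t+\chi(\hat\tau(u))\,g(u)\Big|\le2\cdot\mathbf 1_A(u)\,|\lambda(u)-1| .$$

*Proof.* For the pointwise bound, we may assume that $\hat\tau$ is smooth at $u$ and that $\hat\tau(u)\notin\{T,T+1\}$. Off $A$, all terms vanish for small $t$.

*Timed rule.* We have

$$G(\phi_tu)=\int_{t+(T-\hat\tau(\phi_tu))_+}^{\,t+(T+1-\hat\tau(\phi_tu))_+}g(\phi_{t'}u)\,dt' .$$

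The endpoints are Lipschitz in $t$, locally uniformly in $u$, which gives the uniform bound. If $\hat\tau(u)<T$, both endpoints move with velocity $1-\lambda(u)$ at $t=0$. If $T<\hat\tau(u)<T+1$, the upper endpoint moves with that velocity. The lower endpoint then equals $t$ and contributes $-g(u)$. The claim follows in both cases.

*First-passage rule.* Let $I_t$ be the range of $\hat\tau$ along the trajectory during $[0,t]$. A level $\vartheta\notin I_t$ contributes equally to $G(u)$ and $G(\phi_tu)$. Since $|I_t|=O(t)$, this gives the uniform bound.

Suppose $\lambda(u)>0$. Then $I_t$ has length $\lambda(u)t+o(t)$. Each level in its interior contributes $\chi(\hat\tau(u))\,g(u)+o(1)$ to $G(u)$ and nothing to $G(\phi_tu)$. The quotient tends to $-\lambda(u)\chi(\hat\tau(u))g(u)$, as required.

Suppose $\lambda(u)\le0$. Then $|I_t|=|\lambda(u)|t+o(t)$, and all but $o(t)$ of $I_t$ lies below $\hat\tau(u)$. Those levels contribute nothing to $G(u)$. So the expression in the lemma is at most $|\lambda(u)|+1=|\lambda(u)-1|$. ∎

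### E.3 Proof of Theorem 3

Apply Lemma 1 with $X=\tilde v$ and $\varphi=\beta_0\beta_n\psi\rho$. Here $\beta_0$ is a Lipschitz cutoff that equals $1$ on a neighborhood of $A$ and vanishes where $h\le3r_0$. The radial cutoff $\beta_n$ falls linearly from $1$ to $0$ on $n\le|u|\le2n$. Lemma 5 and the reverse Fatou lemma give

$$\Big|\int G\,\nabla\cdot(\beta_n\psi\rho\tilde v)-\int\beta_n\psi\rho\,\chi(\hat\tau)\,g\Big|\le2\int_A\psi\rho\,|\lambda-1| .$$

On the support of $\nabla\beta_n$ we have $h\le|u|\le2n$. The term containing $\nabla\beta_n$ is therefore at most

$$\frac1n\int_A\psi|J|+2\int_{A\cap\{|u|\ge n\}}\psi\rho\,\frac{|\eta|}h,$$

which tends to zero by Lemma 4. Also $\int_A\psi\rho<\infty$ by (12). Letting $n\to\infty$ and using Lemma 4,

$$\Big|\mathbb EG(U_0)-\mathbb E\int\Gamma_\tau\,\chi(\hat\tau_\tau)\,g(U_\tau)\,d\tau\Big|\le C\big(\varepsilon_*+\sqrt L\,\varepsilon_{\rm fit}\big). \tag{14}$$

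It remains to identify the two terms in (14).

*The first term.* Under the first-passage rule, $\mathbb EG(U_0)=\mathbb Eg(Y)$. Under the timed rule, $G(U_0)$ differs from $\int_T^{T+1}g(\phi_tU_0)\,dt$ by at most $2\Xi$. Indeed, if $U_0\in A$, the window of integration is shifted by $|\hat\tau_0|\le\Xi$. If $U_0\notin A$, then $\Xi\ge1$. So under either rule, $|\mathbb EG(U_0)-\mathbb Eg(Y)|\le C\varepsilon_*$.

*The second term.* By Lemma 3(1), $\chi(\hat\tau_\tau)=\chi(\tau)$ unless $\tau$ is within $\Xi$ of $T$ or $T+1$. With (12), this gives

$$\int_0^\infty|\Gamma_\tau\chi(\hat\tau_\tau)-\chi(\tau)|\,d\tau\le4\Xi+(1+4\Xi)\,\Lambda\Xi e^{\Lambda\Xi}.$$

So the second term is within $C\varepsilon_*$ of $\mathbb Eg(U_\Theta)$.

We conclude that, for every continuous $g$ with $|g|\le1$,

$$|\mathbb Eg(Y)-\mathbb Eg(U_\Theta)|\le C\big(\varepsilon_*+\sqrt L\,\varepsilon_{\rm fit}\big).$$

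Taking $g\equiv1$ bounds the probability of failure. Taking the supremum over $g$ bounds the total variation norm of the difference of the two laws on $\mathbb R^D$. Together these prove Theorem 3. ∎
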